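# Profile likelihood for general regression models under prior probability shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under prior probability shift, datasets share the distribution of the covariates given the outcome but differ in the distribution of the outcome. Huang, Qin and Huang (2024) combined labeled datasets of this kind by profile likelihood in a parametric model. They asked whether the approach can handle infinite-dimensional models. The obstacle is that a continuous outcome brings one unknown normalizing constant per subject. We prove an oracle inequality, with absolute constants, for penalized profile likelihood over any class of positive conditional densities that is countable or uniformly approximable by a countable class. The only distributional assumption is independence. With $n$ subjects, all the nuisance parameters together cost at most a multiple of $S\log^2 n$, where $S$ is an effective number of outcome values. For predicting a bounded function of the outcome, the complexity of the model is paid once for all datasets, whether or not their outcome distributions overlap. This gives exact minimax rates for Hölder generalized regression with bounded outcomes. Given overlap, a moment condition and enough auxiliary data, the whole regression function of a small population is estimated efficiently at the parametric rate. We also construct a joint test of the shift assumption and the model whose level is guaranteed at every sample size.

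**KEYWORDS:** biased sampling; label shift; oracle inequality; permanent; profile likelihood; semiparametric efficiency.

## 1 INTRODUCTION

A prediction model is often trained on records from several sources. Hospitals admit patients of different severity, and epidemiological studies deliberately oversample extreme responses. If selection acts only through the outcome $Y$, the distribution of the covariates $X$ given $Y$ is common to all sources, while the distribution of $Y$ given $X$ is not. This is prior probability shift, or label shift. One would like to learn a flexible model from all the records and pay little for adjusting it to each source.

For categorical outcomes the adjustment is finite dimensional (Saerens et al., 2002; Lipton et al., 2018). Maity et al. (2022) showed, for binary outcomes and Hölder class densities, that the nonparametric part of the minimax risk depends on the combined sample size. Less is known for continuous outcomes. Gogolashvili (2026) obtained optimal kernel regression rates with known importance weights. Liu and Guo (2026) estimated the weights from unlabeled data under a smoothness condition. For labeled data, Huang, Qin and Huang (2024), henceforth HQH, left the covariate and outcome distributions unspecified and proved that profile likelihood is efficient for a parametric regression model. They left open whether it can accommodate further nuisance functions, such as those in the models of Delecroix et al. (2003) and Li (1991).

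The difficulty is visible in the likelihood. It is a biased sampling likelihood (Vardi, 1985) with a different weight function for each subject, whereas the classical theory has a fixed number of weight functions (Gill et al., 1988). Profiling therefore fits $n$ constants to $n$ observations. For a general model, these constants are neither bounded nor smooth in the outcome.

In this paper, we show that fitting them costs very little. Theorems 1 and 2 give profile likelihood the risk bound that Barron and Cover (1991) proved for ordinary likelihood, plus one additive term. That term depends on the true distribution but not on the model or on the fitted constants. The bound concerns new covariate values, and it holds for misspecified models and for any number of datasets. Theorems 3–6 derive prediction bounds, efficiency, a specification test and minimax rates from it.

The maximization over the covariate distribution is a matrix scaling problem, and several related results are known. For entropic optimal transport with a known cost and unpaired samples, Rigollet and Stromme (2025) obtained squared error of order $1/n$, with constants exponential in the size of the cost. Leung et al. (2026) showed that the minimax rate is slower for small regularization. Here the cost is unknown and may be unbounded, but the samples are paired, and the pairing drives our proof. Wang et al. (2024) used the same scaling in contrastive learning. Conditioning on the unordered sample goes back to Kalbfleisch (1978). Connections between permanents and doubly stochastic matrices appear in Anari et al. (2021), Han and Niles-Weed (2024) and Duan et al. (2026). Our proof combines a permanent inequality of Brègman (1973) and Soules (2003) with a counting argument that carries the fit to new subjects.

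Section 2 presents the estimator, the predictor and the test. Section 3 treats nonparametric and sparse high-dimensional models, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 ESTIMATION, PREDICTION AND TESTING

### 2.1 Profile likelihood over a general class

There are $n\ge2$ independent subjects, divided into datasets $\mathcal D_1,\dots,\mathcal D_K$ of sizes $n_1,\dots,n_K$. Covariates and outcomes take values in standard Borel spaces. Under prior probability shift, $Y_i\sim F_k$ for $i\in\mathcal D_k$, and $X_i$ given $Y_i=y$ has a law $P_y$ that does not depend on $k$. We assume that $P_y$ has a jointly measurable density $p(x\mid y)$ with respect to a $\sigma$-finite measure.

The working model is a class $\mathcal F$ of positive functions $f(y\mid x)$. It approximates $P_y$ by

$$
dP_y^{f,G}(x)=\frac{f(y\mid x)\,dG(x)}{\int f(y\mid u)\,dG(u)},\tag{1}
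$$

where $G$ is an unspecified $\sigma$-finite measure making the denominator positive and finite. Factors of $f$ that depend on $x$ alone or on $y$ alone do not change the model. Only the odds ratio matters, as in Osius (2009).

We first condition on the outcomes $y_1,\dots,y_n$ and write $f_i(x)=f(y_i\mid x)$. Placing mass $p_j$ on $X_j$ gives the log profile likelihood

$$
\ell(f)=\max_{p_1,\dots,p_n>0}\ \sum_{i=1}^n\log\frac{f_i(X_i)p_i}{\sum_j f_i(X_j)p_j}.
$$

For $b\in(0,\infty)^n$, define

$$
\pi_i^{f,b}(x)=\frac{b_if_i(x)}{\sum_l b_lf_l(x)}.
$$

By Sinkhorn (1964), there are positive vectors $p$ and $b$, each unique up to scale, for which the matrix with entries $p_jf_i(X_j)b_i$ is doubly stochastic. Write $\pi^f$ for $\pi^{f,b}$ with this $b$. The scaling equations are the first-order conditions of two objectives, one concave in $\log p$ and one in $\log b$. Hence

$$
\ell(f)=\sum_i\log\pi_i^f(X_i)=\max_b\sum_i\log\pi_i^{f,b}(X_i),\qquad \sum_j\pi^f_i(X_j)=1.\tag{2}
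$$

The fitted constants are $b_i=1/\sum_jf_i(X_j)p_j$. They do not depend on the order in which $X_1,\dots,X_n$ are listed.

The size of the model is measured by a function $L$ satisfying the following condition.

**Condition 1.** There is a countable class $\mathcal F_0$ of positive functions, with weights satisfying $\sum_{f'\in\mathcal F_0}e^{-L_0(f')}\le1$, such that each $f\in\mathcal F$ has some $f'\in\mathcal F_0$ with $\sup_{x,y}|\log f-\log f'|\le1/n$ and $L_0(f')\le L(f)$.

For example, $L$ can be the logarithm of the size of a finite class or of a $1/n$-net. It can also be a description length for a union of sieves. The estimator is any $\hat f\in\mathcal F$, chosen symmetrically in the $n$ subjects, such that

$$
\ell(\hat f)-3L(\hat f)\ge\sup_{f\in\mathcal F}\{\ell(f)-3L(f)\}-1.
$$

When $L$ is constant, this is unpenalized profile likelihood. Suprema and selections are assumed measurable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

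To state the results, let $X_1,\dots,X_n$ be independent with arbitrary laws $P_1,\dots,P_n$. Put

$$
\mu=\sum_iP_i,\qquad \pi_i=\frac{dP_i}{d\mu},\qquad \ell_0=\sum_i\log\pi_i(X_i),\qquad S=\int\max_i\pi_i\,d\mu .
$$

Thus $\pi_i(x)$ is the posterior probability that a covariate $x$ belongs to subject $i$. The quantity $S\in[1,n]$ is the expected number of subjects whom the Bayes rule identifies from their covariates. Its logarithm is the maximal leakage of Issa et al. (2020). Under prior probability shift, $S$ is at most the number of distinct outcomes. Section 3 shows that it can stay bounded when all outcomes are distinct.

Our loss is

$$
\Lambda(f)=\int\sum_i\Big\{\sqrt{\pi_i^f(x)}-\sqrt{\pi_i(x)}\Big\}^2d\mu(x).
$$

The ratio $\Lambda(f)/n$ is the squared Hellinger error of the fitted posterior at a new covariate drawn from $\mu/n$.

**Theorem 1 (Uniform likelihood inequality).** *Let $X_1,\dots,X_n$ be independent, and let Condition 1 hold. Then*

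$$
\mathrm E\Big[\sup_{f\in\mathcal F}\big\{\ell(f)-\ell_0+c\Lambda(f)-3L(f)\big\}\Big]_+\le CS\log^2n .
$$

**Theorem 2 (Oracle inequality).** *Under the same assumptions,*

$$
\mathrm E\Lambda(\hat f)\le C\inf_{f\in\mathcal F,\,G}\Big\{\sum_i\mathrm{KL}\big(P_i\,\|\,P_{y_i}^{f,G}\big)+L(f)\Big\}+CS\log^2n .
$$

The infimum is over all $G$, with no charge for its complexity. No logarithm multiplies the approximation error or $L(f)$. The candidate functions may be arbitrarily large or small.

**Remark.** HQH additionally take $\mathcal D_1$ to be a sample from $f(y\mid x)dG(x)$. Their profile likelihood is $\sum_{i\in\mathcal D_1}\log f(Y_i\mid X_i)+\ell(f^\circ)$, where $f_i^\circ\equiv1$ on $\mathcal D_1$ and $f_i^\circ=f_i$ elsewhere. Suppose that their model holds with $f_0\in\mathcal F$, and that $\mathcal F$ and $\mathcal F_0$ consist of conditional densities. Section S3 shows that their estimator, with penalty $5L$, satisfies

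$$
\mathrm E\{n_1H^2(\hat f,f_0)+\Lambda(\hat f^\circ)\}\le C\{L(f_0)+S\log^2n\}.
$$

Here $H^2$ is the squared Hellinger distance averaged over $G$. We condition only on the outcomes outside $\mathcal D_1$, so that $P_i=G$ on $\mathcal D_1$.

### 2.2 Prediction and efficiency

We now assume prior probability shift and average over the outcomes. Fix a measurable function $\phi$ with values in $[0,1]$, such as a bounded outcome or the indicator that the outcome exceeds a threshold. Let $Q_k$ be the covariate distribution in population $k$, and let $m_k(x)=\mathrm E_k\{\phi(Y)\mid X=x\}$. The predictor proposed by HQH and its excess risk are

$$
\hat m_k(x)=\frac{\sum_{i\in\mathcal D_k}\phi(Y_i)\pi_i^{\hat f}(x)}{\sum_{i\in\mathcal D_k}\pi_i^{\hat f}(x)},\qquad R_k=\mathrm E\int(\hat m_k-m_k)^2dQ_k .
$$

Let $S_k$ be $S$ computed from $\mathcal D_k$ alone, and put

$$
\mathcal E_n=\inf_{f\in\mathcal F,\,G}\Big\{\sum_kn_k\int\mathrm{KL}(P_y\|P_y^{f,G})\,dF_k(y)+L(f)\Big\}+(\log^2n)\,\mathrm ES .
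$$

Let $\omega_{kl}$ be the largest $\omega$ with $F_l\ge\omega F_k$. Then $N_k=\sum_l\omega_{kl}n_l\ge n_k$ is an effective sample size for population $k$.

**Theorem 3 (Prediction).** *Assume prior probability shift and Condition 1. For any $K$ and any $F_1,\dots,F_K$,*

$$
\text{(i)}\quad\sum_kn_kR_k\le C\Big(\mathcal E_n+\sum_k\mathrm ES_k\Big),\qquad\quad
\text{(ii)}\quad R_k\le C\Big(\frac{\mathcal E_n}{N_k}+\frac{\mathrm ES_k}{n_k}\Big).
$$

Part (i) holds even when the outcome distributions are mutually singular. The model is paid for once, and each dataset adds only its own effective number of outcome values. Taking $K=1$ and a one-element class gives a guarantee for recalibrating any model that was trained on independent data.

For a small dataset, the bound can be sharpened to an exact constant. Define

$$
w_k(x,y)=\frac{p(x\mid y)}{\int p(x\mid y')\,dF_k(y')},\qquad \psi_k(x,y)=w_k(x,y)\{\phi(y)-m_k(x)\},
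$$

and $V_k=\iint\psi_k^2\,dF_k\,dQ_k$. Let $\|\cdot\|_k$ be the norm of $L^2(Q_k)$.

**Theorem 4 (Efficiency).** *In the setting of Theorem 3, fix $p(x\mid y)$ and $F_k$, and suppose that $\mathrm E_kw_k(X,Y)<\infty$. Let $n_k\to\infty$.*

*(i) If $n_k\mathcal E_n/N_k\to0$, then*

$$
\mathrm E\Big\|n_k^{1/2}(\hat m_k-m_k)-n_k^{-1/2}\sum_{i\in\mathcal D_k}\psi_k(\cdot,Y_i)\Big\|_k^2\to0,
$$

*and hence $n_kR_k\to V_k$.*

*(ii) Every estimator $\check m$, even one that knows $p(x\mid y)$ and the other $F_l$, satisfies*

$$
\sup_{\mathcal T}\ \liminf\ \max_{g\in\mathcal T}\ n_k\,\mathrm E_g\|\check m-m_{k,g}\|_k^2\ge V_k .
$$

*Here $\mathcal T$ ranges over finite sets of bounded functions with mean zero under $F_k$. The subscript $g$ refers to the outcome distribution $(1+n_k^{-1/2}g)\,dF_k$.*

The moment condition says that the $\chi^2$ information between $X$ and $Y$ is finite. Under the conditions of part (i), the predictor does as well, to first order, as an oracle that knows the distribution of $X$ given $Y$. No smoothness of the importance weights is needed.

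### 2.3 Testing the shift assumption

Without a model, conditional independence given a continuous variable cannot be tested with nontrivial power (Shah and Peters, 2020). Like HQH, we therefore test the shift assumption together with the model. Given the outcomes, the null hypothesis is

$$
H_0:\quad P_i=P^{f,G}_{y_i}\ \text{ for all }i,\ \text{ for some }f\in\mathcal F\text{ and some }G .
$$

Let $\mathcal G$ be a countable family of vectors $g=(g_1,\dots,g_n)$ of positive functions, with weights satisfying $\sum_ge^{-L'(g)}\le1$. For example, $g_i(x)=f(y_i\mid x)\exp\{h_k(x,y_i)\}$ for $i\in\mathcal D_k$ lets both the covariate distribution and the odds ratio change across datasets. Define $\ell(g)$, $\pi^g$ and $P_i^{g,G}$ as before, with $g_i$ in place of $f_i$.

Writing $v_{(1)}\ge\dots\ge v_{(n)}$ for the ordered entries of a vector $v$, set

$$
J(g)=2\sum_{j=1}^n\sum_{s=1}^n\frac{\pi^g_{(s)}(X_j)}s,\qquad
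T=\sup_{g\in\mathcal G}\{\ell(g)-J(g)-L'(g)\}-\sup_{f\in\mathcal F}\ell(f).
$$

The observable term $J(g)$ corrects for the fitted constants. We reject $H_0$ when $T\ge\log(1/\alpha)$. Maximizing over the null in this way follows Wasserman et al. (2020), but no sample splitting is needed.

**Theorem 5 (Level and power).** *Let $X_1,\dots,X_n$ be independent given the outcomes.*

*(i) For any class $\mathcal F$, under $H_0$ we have $\mathrm Ee^T\le1$. The rejection probability is therefore at most $\alpha$.*

*(ii) Suppose that Condition 1 holds with $L\le\bar L$, and let $\Delta=\inf_{f\in\mathcal F,G}\sum_iH^2(P_i,P^{f,G}_{y_i})$. The probability of not rejecting is at most*

$$
\frac C\Delta\Big[\bar L+\inf_{g\in\mathcal G,\,G}\Big\{\sum_i\mathrm{KL}(P_i\|P_i^{g,G})+L'(g)\Big\}+S\log^2n+\log\frac1\alpha\Big].
$$

## 3 NONPARAMETRIC AND SPARSE HIGH-DIMENSIONAL MODELS

The effective number of outcomes is easy to bound. Suppose that outcomes are real, that (1) is correct, and that $\log f(y\mid x)$ is $B$-Lipschitz in $y$. Section S6 shows that, for every $G$,

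$$
S\le1+\tfrac12B\big(\max_iy_i-\min_iy_i\big).\tag{3}
$$

The dimension of $X$ does not appear. We consider two models.

**Model A (generalized regression).** Here $f(y\mid x)\propto\exp\{y\eta(x)\}$, where $\eta$ lies in a Hölder ball of order $s>0$ and radius $B$ on $[0,1]^d$. This is the odds ratio of normal, logistic and Poisson regression with canonical links.

**Model B (sparse dimension reduction).** Here $f(y\mid x)\propto\exp\{h(A^{\mathrm T}x,y)\}$, with $x\in[-1,1]^p$. The $p\times d$ matrix $A$ has $q$ nonzero entries, and its columns have $\ell_1$ norm at most one. The unknown function $h$ lies in a Hölder ball of order $s\ge1$ and radius $B$ on $[-1,1]^d\times[0,1]$. The case $d=1$ is a single-index model with unknown conditional density.

**Theorem 6 (Rates).** *Assume prior probability shift, with outcomes in $[0,1]$ and $\phi(y)=y$. Suppose that (1) holds under the stated model, with $G$ and $F_1,\dots,F_K$ arbitrary. Let $\hat f$ be computed over the nets in Section S6. Constants may depend on $(s,d,B)$, and in part (ii) also on $\omega$.*

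*(i) Under Model A, the minimax value of $\sum_k(n_k/n)R_k$ is of order*

$$
n^{-2s/(2s+d)}+K/n,
$$

*and the profile likelihood predictor attains this order.*

*(ii) Under Model A with $K=2$ and $F_1\ge\omega F_2$, for fixed $\omega\in(0,1/2]$, the minimax value of $R_2$ is of order*

$$
(n_1+n_2)^{-2s/(2s+d)}+1/n_2,
$$

*and the same predictor attains this order.*

*(iii) Under Model B, without knowledge of $q$,*

$$
\sum_k\frac{n_k}nR_k\le C\Big\{n^{-2s/(2s+d+1)}+\frac{q\log(np)}n+\frac Kn\Big\}.
$$

Part (ii) has the two-term form that Maity et al. (2022) found for binary classification, but the outcome distributions can now be continuous and arbitrarily rough. If also $n_2\to\infty$ and $n_2=o(n^{2s/(2s+d)})$, Theorem 4 applies, because $w_2\le e^{2B}$. Part (iii) allows $p$ to grow much faster than $n$ and places no condition on the design.

Bounded outcomes are not essential. If $\mathrm E_ke^{|Y|}$ is bounded uniformly in $k$, the upper bound in (i) holds for every $\phi$ with values in $[0,1]$, with $K$ replaced by $\sum_k\log(2n_k)$.

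## 4 DISCUSSION

Profile likelihood can handle infinite-dimensional regression models under prior probability shift. Its $n$ normalizing constants cost no more than about $S\log^2n$ ordinary parameters, whatever the model and the covariate distribution. The resulting predictor attains minimax rates in Model A and is efficient for small populations under the conditions of Theorem 4.

The results have limits. Outcomes must be observed in every dataset. We do not claim that the factor $\log^2n$, the separation required in Theorem 5, or the rate in Theorem 6(iii) is optimal. Theorem 4 concerns the regression function, and we have not derived the limiting distribution of the index matrix in Model B. Finally, evaluating $\ell(f)$ is a convex problem, but maximizing it over a rich class can be computationally hard.

## SUPPLEMENTARY MATERIALS

Write $M(x)=\max_i\pi_i(x)$ and $S_n=\sum_jM(X_j)$. Then $1\le S_n\le n$ and $\mathrm ES_n=S$. For a function $\pi'$ taking values in the probability simplex, put

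$$
\lambda(x)=\sum_i\{\sqrt{\pi'_i(x)}-\sqrt{\pi_i(x)}\}^2,\qquad \Lambda(\pi')=\int\lambda\,d\mu,\qquad \Lambda_n(\pi')=\sum_j\lambda(X_j).
$$

We abbreviate $\Lambda_n(\pi^f)$ to $\Lambda_n(f)$. We often use $[z]_+\le e^z$.

### S1 The fit at the observed covariates

Brègman's (1973) theorem states that a square zero-one matrix with row sums $r_j$ has permanent at most $\prod_j\gamma(r_j)$. Here $\gamma(r)=(r!)^{1/r}$ and $\gamma(0)=0$. The next lemma is a convenient form of the extension due to Soules (2003).

**Lemma S1.** *If $A$ is a nonnegative $n\times n$ matrix and $A_{j(1)}\ge\dots\ge A_{j(n)}$ are the entries of row $j$, then*

$$
\operatorname{per}A\le e^{-n}\prod_j\sum_s(1+2/s)A_{j(s)} .
$$

*Proof.* We use $r!\le e\,r^{r+1/2}e^{-r}$ and $e^u\le1+2u$ on $[0,1]$. For $r\ge1$, these give

$$
e\gamma(r)\le r+2+\log r\le\sum_{s\le r}(1+2/s).
$$

Write $A_{ji}=\int_0^\infty1\{A_{ji}>t_j\}\,dt_j$. The permanent is linear in each row, so Brègman's theorem gives

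$$
\operatorname{per}A\le\prod_j\int_0^\infty\gamma(\#\{i:A_{ji}>t\})\,dt .
$$

Insert the bound on $\gamma$. The count is at least $s$ exactly when $t<A_{j(s)}$. ∎

**Lemma S2.** *For every fixed vector $f$ of positive functions,*

$$
\mathrm E\exp\Big[\tfrac12\{\ell(f)-\ell_0\}+\tfrac14\Lambda_n(f)-(9+2\log n)S_n\Big]\le1,\tag{S1}
$$

$$
\mathrm E\exp\{\ell(f)-\ell_0-J(f)\}\le1.\tag{S2}
$$

*Proof.* The data have density $\prod_i\pi_i(x_i)$ with respect to $\mu^n$. Put

$$
A_{ji}=\{\pi_i^f(x_j)\pi_i(x_j)\}^{1/2},\qquad \Phi=\exp\{\Lambda_n(f)/4-(9+2\log n)S_n\}.
$$

Permuting $x_1,\dots,x_n$ permutes the rows of $A$ and leaves $\Phi$ unchanged, because the scaling is unique. The left side of (S1) therefore equals

$$
\int\Phi\prod_iA_{ii}\,d\mu^n=\frac1{n!}\int\Phi\operatorname{per}A\;d\mu^n .
$$

Consider row $j$, and evaluate $\lambda$ and $M$ at $x_j$. The row sums to $1-\lambda/2$, and

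$$
A_{ji}\le M+M^{1/2}\big|\sqrt{\pi_i^f}-\sqrt{\pi_i}\big|.
$$

The Cauchy–Schwarz inequality and $\sum s^{-2}<7/4$ give

$$
\sum_s(1+2/s)A_{j(s)}\le1-\frac\lambda2+2(1+\log n)M+(7M\lambda)^{1/2}\le1-\frac\lambda4+(9+2\log n)M .
$$

By Lemma S1, $\Phi\operatorname{per}A\le e^{-n}$. Since $\mu^n$ has mass $n^n$ and $n^ne^{-n}\le n!$, (S1) follows.

For (S2), take $A_{ji}=\pi_i^f(x_j)$ and $\Phi=e^{-J(f)}$. The left side is at most $\int\Phi\prod_iA_{ii}\,d\mu^n$. The rows sum to one, so Lemma S1 again gives $\Phi\operatorname{per}A\le e^{-n}$. ∎

### S2 Passing to new covariates

**Lemma S3.** *Let $(f,b)\in\mathcal F_0\times(0,\infty)^n$ depend on the data in any way. Suppose that $\hat\pi=\pi^{f,b}$ satisfies $\sum_j\hat\pi_i(X_j)\le3$ for every $i$. Then*

$$
\mathrm E\big[\Lambda(\hat\pi)-C\Lambda_n(\hat\pi)-CL_0(f)\big]_+\le CS\log^2n .
$$

A direct union bound over $b$ would cost at least $n$. We instead bound $b$, up to a constant factor, by a vector with about $S\log n$ parameters. We then use monotonicity to handle the coordinates that fall well below this bound. Step 1 uses correlated rejection sampling, as in Kleinberg and Tardos (2002). The scan in Step 4 resembles the counting method of Kleitman and Winston (1982).

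*Proof.* **Step 1: a vector with few parameters.** Put $c_i=\sum_j\pi_i(X_j)$. Then $\mathrm Ec_i=1$ and

$$
\sum_i\operatorname{var}(c_i)\le\int\sum_i\pi_i^2\,d\mu\le S.
$$

By Chebyshev's inequality, the expected number of $i$ with $c_i<1/2$ is at most $4S$.

Given the data, draw $r=\lceil16S_n\log n\rceil$ independent pairs $(\tilde X_s,U_s)$. The *anchor* $\tilde X_s$ is $X_j$ with probability $M(X_j)/S_n$, and $U_s$ is independent and uniform on $(0,1)$. Say that $i$ *accepts* $s$ if $\pi_i(\tilde X_s)>U_sM(\tilde X_s)$. In that case put

$$
\rho_{is}=\hat\pi_i(\tilde X_s)/\pi_i(\tilde X_s).
$$

Acceptance has probability $c_i/S_n$. Given acceptance, the anchor is $X_j$ with probability $\pi_i(X_j)/c_i$. Thus, for $c_i\ge1/2$, conditionally on the data and on acceptance,

$$
\mathrm E\rho_{is}\le6,\qquad c_i\,\mathrm E(\sqrt{\rho_{is}}-1)^2\le\sum_j\{\sqrt{\hat\pi_i(X_j)}-\sqrt{\pi_i(X_j)}\}^2.\tag{S3}
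$$

Let $n_i^+$ count the accepted $s$ with $\rho_{is}>24$, and let $n_i^-$ count the other accepted $s$. For $c_i\ge1/2$, an accepted value exceeds 24 with probability at most $1/4$. Hence, given the data,

$$
\mathrm P(n_i^+\ge n_i^-)\le\mathrm E\,2^{n_i^+-n_i^-}\le\{1-c_i/(8S_n)\}^r\le1/n .
$$

Call $i$ *regular* if $c_i\ge1/2$ and $n_i^+<n_i^-$. Let $d_0$ be the number of irregular indices, and put $D=r+d_0$. Then

$$
\mathrm ED\le CS\log n,\qquad D\le Cn^2.\tag{S4}
$$

For regular $i$, let $\rho_i$ be the lower median of its accepted values $\rho_{is}$. For irregular $i$, set $\rho_i=1$. In both cases $0<\rho_i\le24$.

For regular $i$, at least half of the accepted values lie on each side of $\rho_i$. So $(\sqrt{\rho_i}-1)^2$ is at most twice the average of the accepted $(\sqrt{\rho_{is}}-1)^2$. By (S3),

$$
Z=\sum_ic_i(\sqrt{\rho_i}-1)^2\quad\text{satisfies}\quad\mathrm E(Z\mid\text{data})\le2\Lambda_n(\hat\pi).\tag{S5}
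$$

Define $b_i^0=b_i/\rho_i$ and $\theta_s=\{\sum_lb_lf_l(\tilde X_s)\}^{1/2}$. For regular $i$,

$$
\sqrt{b_i^0}=\text{upper median, over accepted }s,\text{ of }\ \theta_s\{\pi_i(\tilde X_s)/f_i(\tilde X_s)\}^{1/2}.\tag{S6}
$$

Append to $(\theta_1,\dots,\theta_r)$ the values $\sqrt{b_i}$ for the irregular $i$. Then $b^0$ is determined by $f$, the anchors, their sets of accepting indices, the irregular set and a vector $\theta\in(0,\infty)^D$.

**Step 2: a monotone substitute for the loss.** Fix $x$. Write

$$
\sigma_i=\sqrt{\pi_i(x)},\qquad \hat\sigma_i=\sqrt{\hat\pi_i(x)},\qquad u_i=\sqrt{b_i^0f_i(x)}.
$$

Let $a>0$ be the lower median of the ratios $\sigma_i/u_i$ under the probability weights $\pi_i(x)$. Define

$$
W_i(x)=(au_i-\sigma_i)^2,\qquad \tau(x)=\min\Big\{1,\sum_i\rho_iW_i(x)\Big\},\qquad \varepsilon(x)=\sum_i\pi_i(x)(\sqrt{\rho_i}-1)^2 .
$$

The functions $W_i$ depend on $b$ only through $b^0$. With $\lambda=\|\hat\sigma-\sigma\|^2$, we claim that

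$$
\lambda\le8(\tau+\varepsilon),\qquad\tau\le50(\lambda+\varepsilon).\tag{S7}
$$

Put $v_i=a\sqrt{\rho_i}\,u_i$ and $\sigma'_i=\sqrt{\rho_i}\,\sigma_i$. Then $v=t\hat\sigma$ with $t=\|v\|$. Also $\|v-\sigma'\|^2=\sum_i\rho_iW_i$ and $\|\sigma'-\sigma\|^2=\varepsilon$. Since $|1-t|\le\|v-\sigma\|$, we have $\|\hat\sigma-\sigma\|\le2\|v-\sigma\|$. Together with $\lambda\le2$, this proves the first inequality.

The second is immediate if $\sqrt\lambda+\sqrt\varepsilon>1/5$. Otherwise put $\delta=\|\hat\sigma-\sigma'\|$, so that $\delta\le\sqrt\lambda+\sqrt\varepsilon\le1/5$. Let $I=\{i:au_i\ge\sigma_i\}$ if $t\le1$, and $I=\{i:au_i\le\sigma_i\}$ if $t>1$. This set has weight at least $1/2$, and on it

$$
|\hat\sigma_i-\sigma'_i|\ge|1-1/t|\,\sigma'_i.
$$

Therefore $\delta\ge|1-1/t|(2^{-1/2}-\sqrt\varepsilon)\ge|1-1/t|/2$. It follows that $t\le5/3$ and $|t-1|\le4\delta$. Hence $\|v-\sigma'\|\le5\delta$, which proves the claim.

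Set $\beta_i=1$ if $\rho_i\ge1/4$, and $\beta_i=\rho_i$ otherwise. Then $\rho_i/24\le\beta_i\le4\rho_i$. The function

$$
\chi(x)=1-\exp\Big\{-\sum_i\beta_iW_i(x)\Big\}
$$

consequently satisfies $\tau/48\le\chi\le4\tau$. Let $t_0=\#\{i:\beta_i<1\}$. Since $\rho_i\ne1$ implies $c_i\ge1/2$, we have

$$
t_0\le8Z,\qquad \int\varepsilon\,d\mu\le2Z,\qquad \sum_j\varepsilon(X_j)=Z.
$$

Now (S7) yields

$$
\Lambda(\hat\pi)\le384\int\chi\,d\mu+16Z,\qquad\sum_j\chi(X_j)\le200\{\Lambda_n(\hat\pi)+Z\}.\tag{S8}
$$

**Step 3: counting.** Draw an independent second sample $X_j'\sim P_j$. Attach to each of the $2n$ points its own vector $\xi$ of $n$ independent standard exponential variables. Call a marked point $(x,\xi)$ *covered* if $\xi_i\le\beta_iW_i(x)$ for some $i$.

Let $N$ and $N'$ count the covered points in the first and second samples. Given the data and the draws of Step 1,

$$
\mathrm EN=\sum_j\chi(X_j),\qquad\mathrm EN'=\int\chi\,d\mu.\tag{S9}
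$$

For each $i$, list the marked points with $\xi_i\le W_i(x)$ in decreasing order of $W_i(x)/\xi_i$, breaking ties by $\xi_1$. The covered set is a union of initial segments of these $n$ lists. Segment $i$ is the whole list whenever $\beta_i=1$.

Fix the $2n$ marked points, $f$, $r$ and $d_0$. Allow any $r$ anchors among the $2n$ points, any accepting sets, any irregular set of size $d_0$ and any $\theta$. We claim that at most $n^{CD}$ systems of lists can result.

An accepting set is a nonempty upper level set of $(\pi_i(\tilde X_s))_i$. So the discrete choices number at most $(2n^2)^rn^{d_0}$.

For $\theta$, we use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995, Corollary 2.1). It states that $m\ge D$ real polynomials of degree at most $\kappa$ in $D$ variables realize at most $(8e\kappa m/D)^D$ sign vectors, zeros included. The weaker bound $(8e\kappa m)^D$ holds for every $m\ge1$. We apply it three times.

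1. The signs of at most $nD^2$ linear forms in $\theta$ determine all the medians in (S6). On each resulting cell, every $u_i(x)$ is a positive constant times one coordinate of $\theta$.
2. Within such a cell, the signs of at most $2n^3$ linear forms $\sigma_iu_l-\sigma_lu_i$ determine, for each of the $2n$ points, an index $l$ with $a=\sigma_l/u_l$.
3. Within each smaller cell, $W_i=(\sigma_lu_i-\sigma_iu_l)^2/u_l^2$. Membership and order in all the lists are determined by at most $4n^3$ polynomials of degree at most four.

Since $D\le Cn^2$, the claim follows.

**Step 4: symmetrization.** Consider the following random procedure for selecting a subset of the $2n$ marked points.

1. Choose $f$ with probability $e^{-L_0(f)}$ and $(r,d_0)$ with probability $2^{-r-d_0-1}$.
2. Choose uniformly one of the possible systems of lists.
3. Scan the lists in turn, skipping points already selected. At each other point, select it and continue with probability $4/5$, or abandon the current list with probability $1/5$.

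Let $\nu(\mathcal C)$ be the probability of selecting the set $\mathcal C$. The total mass of $\nu$ is at most one. It does not depend on which points belong to the first sample.

The actual covered set $\mathcal C^*$ is obtained by selecting $N+N'$ points and abandoning at most $t_0$ lists. Hence

$$
\log\{1/\nu(\mathcal C^*)\}\le L_0(f)+CD\log n+(N+N')\log\tfrac54+t_0\log5.\tag{S10}
$$

Now condition on the $n$ unordered pairs of marked points with a common index $j$. Independent fair coins decide which member of each pair belongs to the first sample. For a fixed set $\mathcal C$, let $N(\mathcal C)$ and $N'(\mathcal C)$ count its members in the two samples. Then

$$
\mathrm E\{(3/2)^{N'(\mathcal C)}(1/2)^{N(\mathcal C)}\}\le1,
$$

because a pair contributes the factor $1$, $1$ or $3/4$ according as it has zero, one or two members in $\mathcal C$. Multiply by $\nu(\mathcal C)$, sum over $\mathcal C$ and retain the term $\mathcal C^*$. By (S10),

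$$
\mathrm E\Big[N'\log\tfrac65-N\log\tfrac52-L_0(f)-CD\log n-t_0\log5\Big]_+\le1 .
$$

By Jensen's inequality, we may replace $N$ and $N'$ by their conditional means (S9). Then (S8) and $t_0\le8Z$ give

$$
\mathrm E\big[\Lambda(\hat\pi)-C\{\Lambda_n(\hat\pi)+Z+L_0(f)+D\log n\}\big]_+\le C .
$$

Apply Jensen's inequality again, this time to the draws of Step 1. The lemma follows from (S4) and (S5). ∎

### S3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* It suffices to bound the expression at an arbitrary data-dependent $f\in\mathcal F$. Let $f'$ be its approximation from Condition 1. Summing (S1) over $\mathcal F_0$ with weights $e^{-L_0}$ gives

$$
\mathrm E\big[\ell(f')-\ell_0+\tfrac12\Lambda_n(f')-2L_0(f')\big]_+\le CS\log n.\tag{S11}
$$

Let $b$ be the scaling vector for $f$, and put $\hat\pi=\pi^{f',b}$. Then $|\log(\hat\pi_i/\pi_i^f)|\le2/n$. It follows that $\sum_j\hat\pi_i(X_j)\le e<3$ and

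$$
\sum_i(\sqrt{\hat\pi_i}-\sqrt{\pi_i^f})^2\le2/n^2\quad\text{everywhere}.
$$

The same ratio bound for an arbitrary $b$, together with (2), gives $|\ell(f)-\ell(f')|\le2$.

Next compare the doubly stochastic matrices $A_{ji}=\pi_i^f(X_j)$ and $A'_{ji}=\pi_i^{f'}(X_j)$. Their difference has zero row and column sums, so the scaling factors cancel in

$$
4\sum_{j,i}(\sqrt{A_{ji}}-\sqrt{A'_{ji}})^2\le\sum_{j,i}(A_{ji}-A'_{ji})\log\frac{A_{ji}}{A'_{ji}}=\sum_{j,i}(A_{ji}-A'_{ji})\log\frac{f_i(X_j)}{f'_i(X_j)}\le2 .
$$

Thus $\Lambda_n(\hat\pi)\le2\Lambda_n(f')+C$ and $\Lambda(f)\le2\Lambda(\hat\pi)+C$. Lemma S3 now gives an absolute constant $C_1$ with

$$
\mathrm E\big[\Lambda(f)-C_1\Lambda_n(f')-C_1L_0(f')\big]_+\le CS\log^2n .
$$

Divide by $2C_1$ and add (S11). The terms in $\Lambda_n(f')$ cancel, and $0\le L_0(f')\le L(f)$. This proves the theorem with $c=1/(2C_1)$. ∎

*Proof of Theorem 2.* Fix $f$ and $G$, and put $b_i=1/\int f_i\,dG$. Draw an index uniformly at random, and then draw its covariate. Under the model, the posterior of the index is $\pi^{f,b}$. By (2) and the chain rule for Kullback–Leibler divergence,

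$$
\mathrm E\{\ell_0-\ell(f)\}\le\int\sum_i\pi_i\log\frac{\pi_i}{\pi_i^{f,b}}\,d\mu\le\sum_i\mathrm{KL}(P_i\|P^{f,G}_{y_i}).\tag{S12}
$$

Theorem 1 and the definition of $\hat f$ give

$$
c\,\mathrm E\Lambda(\hat f)\le\mathrm E\{\ell_0-\ell(f)\}+3L(f)+1+CS\log^2n .
$$

Combining the two displays proves the theorem. ∎

*Proof of the Remark.* The proof of Theorem 1 uses only that each candidate is a vector of positive functions. It therefore applies to $f^\circ$. For fixed $f'$, independence gives

$$
\mathrm E\exp\Big\{\tfrac12\sum_{i\in\mathcal D_1}\log\frac{f'}{f_0}(Y_i\mid X_i)+\tfrac12n_1H^2(f',f_0)\Big\}\le1.
$$

Summing over $\mathcal F_0$ and using Condition 1,

$$
\mathrm E\Big[\sup_f\Big\{\sum_{i\in\mathcal D_1}\log\frac f{f_0}(Y_i\mid X_i)+\tfrac12n_1H^2(f,f_0)-2L(f)\Big\}\Big]_+\le C.
$$

Add Theorem 1 for $f^\circ$. Then compare the penalized objective at $\hat f$ and at $f_0$, using $\ell(f_0^\circ)\ge\ell_0$. ∎

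### S4 Proofs of Theorems 3 and 4

Let $\Lambda_i$ be the contribution of index $i$ to $\Lambda(\hat f)$. Averaging Theorem 2 over the outcomes gives $\sum_i\mathrm E\Lambda_i\le C\mathcal E_n$.

Fix $k$. Sums and maxima over $i$ below run over $\mathcal D_k$. Put

$$
w_i=w_k(x,Y_i),\qquad\bar w=\frac1{n_k}\sum_iw_i,\qquad U=\frac1{n_k}\sum_i\psi_k(x,Y_i),\qquad\tilde m=m_k+\frac U{\bar w}.
$$

For $Q_k$-almost every $x$, the $w_i$ are independent with mean one, and $\mathrm EU=0$. When $\bar w>0$, the function $\tilde m$ is the predictor $\hat m_k$ with $\pi$ in place of $\pi^{\hat f}$.

*Proof of Theorem 3.* For probability vectors $u$ and $v$, the squared total variation distance is at most

$$
1-\Big(\sum_i\sqrt{u_iv_i}\Big)^2=\min_t\sum_i(t\sqrt{u_i}-\sqrt{v_i})^2.
$$

Apply this to the normalized restrictions of $\pi^{\hat f}$ and $\pi$ to $\mathcal D_k$. We obtain

$$
\Big(\sum_i\pi_i\Big)(\hat m_k-\tilde m)^2\le\sum_i\Big(\sqrt{\pi_i^{\hat f}}-\sqrt{\pi_i}\Big)^2.
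$$

Since $n_k\bar w\,dQ_k\le(\sum_i\pi_i)\,d\mu$,

$$
\Gamma_k:=\int_{\bar w\ge1/2}(\hat m_k-\tilde m)^2dQ_k\le\min\Big\{1,\frac2{n_k}\sum_i\Lambda_i\Big\}.\tag{S13}
$$

On $\{\bar w\ge1/2\}$ we have $|\tilde m-m_k|\le\min(1,2|U|)$. Therefore

$$
R_k\le2\mathrm E\Gamma_k+\int\big[8\mathrm E\min(1,U^2)+4\mathrm E\min\{1,(\bar w-1)^2\}\big]dQ_k.\tag{S14}
$$

Both $U$ and $\bar w-1$ are centered averages of independent variables $w_iz_i$ with $|z_i|\le1$. Replace these variables by $w_iz_i1\{w_i\le n_k\}$. The probability that anything changes is at most $\mathrm E(w_i;w_i>n_k)$, and so is the squared bias. The variance of the new average is at most $\mathrm E(w_i^2;w_i\le n_k)/n_k$. Each expectation inside the integral is thus at most $2\mathrm E\{w_i\min(1,w_i/n_k)\}$.

On the other hand, Jensen's inequality gives

$$
\mathrm E\max_iw_i\ge\mathrm E\frac{\sum_iw_i^2}{\sum_iw_i}\ge n_k\mathrm E\frac{w_i^2}{w_i+n_k}\ge\frac{n_k}2\mathrm E\{w_i\min(1,w_i/n_k)\},
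$$

where $0/0=0$. Also $\int\max_iw_i\,dQ_k\le S_k$. The integral in (S14) is therefore at most $C\,\mathrm ES_k/n_k$. Multiplying by $n_k$, using (S13) and summing over $k$ proves (i).

For (ii), write $F_l$ as a mixture with weight $\omega_{kl}$ on $F_k$. Flag the subjects drawn from that component. Everyone in $\mathcal D_k$ is flagged. The number $N^*$ of flagged subjects has mean $N_k$ and variance at most $N_k$.

Given the flags, the flagged subjects are independent and identically distributed, and the fit treats them symmetrically. So each of them satisfies

$$
\mathrm E(\Lambda_i\mid\text{flags})\le\mathrm E\{\Lambda(\hat f)\mid\text{flags}\}/N^*.
$$

By (S13) and Chebyshev's inequality,

$$
\mathrm E\Gamma_k\le\frac{4\mathrm E\Lambda(\hat f)}{N_k}+\mathrm P(N^*<N_k/2)\le\frac{C\mathcal E_n}{N_k}.\tag{S15}
$$

Substituting in (S14) proves (ii). ∎

*Proof of Theorem 4.* (i) Put $\kappa(x)=\mathrm Ew_i^2$, so that $\int\kappa\,dQ_k=\mathrm E_kw_k(X,Y)<\infty$.

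On $\{\bar w<1/2\}$ we have $|\hat m_k-m_k-U|\le3/2$. Chebyshev's inequality and the exponential lower-tail bound for nonnegative variables give

$$
n_k\mathrm P(\bar w<1/2)\le\min\{4\kappa,\ n_ke^{-n_k/(8\kappa)}\}.
$$

The integral of this bound tends to zero by dominated convergence.

On $\{\bar w\ge1/2\}$,

$$
\hat m_k-m_k-U=(\hat m_k-\tilde m)+U(1/\bar w-1).
$$

The first term is negligible by (S15). In the second, $|1/\bar w-1|\le1$. For almost every $x$, $\bar w\to1$ in probability and $n_kU^2$ is uniformly integrable, with mean at most $\kappa(x)$. Dominated convergence again applies. Finally, $n_k\mathrm E\|U\|_k^2=V_k$.

(ii) When $p(x\mid y)$ and the other $F_l$ are known, the outcomes in $\mathcal D_k$ are sufficient. Choose an orthonormal basis $g_1,g_2,\dots$ of the mean-zero subspace of $L^2(F_k)$, consisting of bounded functions.

The submodel $(1+\sum_{l\le m}t_lg_l)\,dF_k$ has identity Fisher information at $t=0$. Its regression function is $m_k+\sum_{l\le m}t_l\dot m_l+O(\|t\|^2)$, uniformly in $x$, where

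$$
\dot m_l(x)=\int\psi_k(x,y)g_l(y)\,dF_k(y).
$$

Project the estimator and the regression function onto the span of $\dot m_1,\dots,\dot m_m$ in $L^2(Q_k)$. This can only reduce the loss.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the local quadratic risk below by the trace of the information bound. Here that trace is $\sum_{l\le m}\|\dot m_l\|_k^2$. By Parseval's identity and monotone convergence, it increases to $V_k$. ∎

### S5 Proof of Theorem 5

(i) Under $H_0$, we have $\pi=\pi^{f,b}$ for some $f\in\mathcal F$ and some $b$. Hence $\sup_f\ell(f)\ge\ell_0$ by (2). Summing (S2) over $\mathcal G$ with weights $e^{-L'}$ gives $\mathrm Ee^T\le1$. Markov's inequality gives the level.

(ii) For any $f$, with scaling vector $b$, take $dG=d\mu/\sum_lb_lf_l$. Then $P_{y_i}^{f,G}$ is the normalization of $\pi_i^f\,d\mu$. Rescaling a nonnegative unit vector cannot reduce its squared distance to another such vector by more than half. So $\Lambda(f)\ge\Delta/2$, and Theorem 1 gives

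$$
\mathrm E\Big[\sup_f\ell(f)-\ell_0+c\Delta/2\Big]_+\le3\bar L+CS\log^2n.\tag{S16}
$$

Fix $g$ and $G$. Put $\mathcal K=\sum_i\mathrm{KL}(P_i\|P_i^{g,G})$ and $b_i=1/\int g_i\,dG$. The variable

$$
O=\sum_i\log(\pi_i/\pi_i^{g,b})(X_i)
$$

is at least $\ell_0-\ell(g)$, and $\mathrm EO\le\mathcal K$ by (S12). The arithmetic–geometric mean inequality gives $\mathrm Ee^{-O}\le\prod_i\int\pi_i^{g,b}d\mu\le1$. Thus

$$
\mathrm E[\ell_0-\ell(g)]_+\le\mathcal K+1.
$$

The map $v\mapsto\sum_sv_{(s)}/s$ is monotone and subadditive, and $\pi_i^g\le2\pi_i+2(\sqrt{\pi_i^g}-\sqrt{\pi_i})^2$. Hence

$$
J(g)\le4(1+\log n)S_n+4\Lambda_n(g).
$$

Jensen's inequality in (S1) gives $\mathrm E\Lambda_n(g)\le2\mathcal K+CS\log n$. Combining these bounds with (S16),

$$
\mathrm E[c\Delta/2-T]_+\le C\{\bar L+\mathcal K+L'(g)+S\log^2n\}.
$$

On the event of not rejecting, $[c\Delta/2-T]_++\log(1/\alpha)\ge c\Delta/2$. Markov's inequality completes the proof. ∎

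### S6 Proofs for Section 3

Suppose that $dP'/dP\propto e^h$ with $|h|\le\delta$. Hoeffding's lemma and Pinsker's inequality give

$$
\mathrm{KL}(P\|P')\le\delta^2/2,\qquad\mathrm{TV}(P,P')\le\delta/2.\tag{S17}
$$

Label the subjects in increasing order of outcome. Then

$$
\max_i\pi_i\le\pi_1+\sum_{i<n}[\pi_{i+1}-\pi_i]_+.
$$

Integrating and applying (S17) to consecutive outcomes proves (3).

*Upper bounds in Theorem 6.* By (3), $S$ and all the $S_k$ are bounded. A Hölder ball of order $s$ on a $d$-dimensional cube has an $\epsilon$-net in the supremum norm of logarithmic size at most $C\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For Model A, use such a net with $\epsilon=n^{-s/(2s+d)}$, and let $L$ be its logarithmic size. Evaluate $\mathcal E_n$ at the true $G$ and the nearest element of the net. By (S17),

$$
\mathcal E_n\le C(n\epsilon^2+\epsilon^{-d/s}+\log^2n)\le Cn^{d/(2s+d)}.
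$$

Theorem 3 gives the upper bounds in (i) and (ii), since $N_2\ge\omega n$ in (ii).

For unbounded outcomes with $\mathrm E_ke^{|Y|}$ bounded, (S17) bounds the approximation error at $y$ by $y^2\epsilon^2/2$. By (3), $\mathrm ES\le C\log n$ and $\mathrm ES_k\le C\log(2n_k)$. The bound on $\mathcal E_n$ is unchanged, which proves the claim following Theorem 6.

For Model B, use an $\epsilon$-net for $h$ with $\epsilon=n^{-s/(2s+d+1)}$. Round the entries of $A$ toward zero to multiples of $1/(np)$. This changes $h(A^{\mathrm T}x,y)$ by at most $C/n$.

There are at most $(2np^2d)^{q'}$ rounded matrices with $q'$ nonzero entries. Condition 1 therefore holds with

$$
L=C\epsilon^{-(d+1)/s}+q'\log(2np^2d)+(q'+1)\log2.
$$

The rounded true matrix has $q'\le q$. Now (S17) and Theorem 3(i) prove (iii).

*Lower bounds in Theorem 6.* First let all populations coincide, with $X$ uniform and $Y$ Bernoulli with log odds $\eta(X)$. This is Model A with $dG=dx/(1+e^\eta)$. It is an ordinary binary regression problem with $n$ observations, to which we apply the hypercube construction of Stone (1982).

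Let $\eta$ be a signed sum of about $\delta^{-d}$ disjoint smooth bumps, of width $\delta=n^{-1/(2s+d)}$ and height a small multiple of $\delta^s$. Changing one sign produces a bounded Kullback–Leibler divergence between the sample distributions. It changes the regression function by a squared distance of order $\delta^{2s+d}$. Assouad's lemma gives a risk of at least a constant times $\delta^{2s}$. By convexity, the same bound holds for $\sum_k(n_k/n)R_k$.

Next take $\eta=0$ and $F_k=\mathrm{Bernoulli}(t_k)$, so that $m_k\equiv t_k$. Give the $t_k$ independent priors, uniform on the two points $1/2\pm1/(4\sqrt{n_k})$. Each Bayes risk is at least a constant times $1/n_k$. The weighted average is therefore at least a constant times $K/n$.

For (ii), fix $t_1=1/2$ instead. Then $F_1\ge F_2/2$, and the Bayes risk for population 2 is at least a constant times $1/n_2$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎
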